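# MINIMAX TESTING OF LINEARITY IN THE FUNCTION-ON-FUNCTION ADDITIVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small a nonlinear effect can be detected in the function-on-function additive model. The curves are fully observed, the noise is independent of the predictors, and the nonlinear function has polynomial growth and Sobolev smoothness $\alpha\ge0$. For Gaussian noise and a nondegenerate centered Gaussian predictor with Hurst index $0<H\le1$, the smallest uniformly detectable squared distance from the linear model has order $n^{-\gamma}$, where
$$\gamma=\min\left\{\frac{4\alpha+2}{4\alpha+3+H},\ \frac{2\alpha H+1}{2\alpha H+1+H}\right\},$$
with an exact logarithmic factor when $2\alpha H=1$ and $H<1$. Thus rough predictors help, and a polynomial rate holds without any smoothness. Under moment conditions, the optimal test keeps its level asymptotically for any predictor distribution, any within-function noise correlation, and any slope of bounded $L^2$ norm. For Gaussian noise we find the exact price of adaptation. We also show that, for Gaussian predictors with no perfectly correlated values, the nonlinear functions are identifiable up to polynomials, even when the predictors have finite rank.

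*Key words and phrases:* Adaptive testing, additive model, function-on-function regression, Hurst index, identifiability, minimax separation rate.

## 1. Introduction

The continuously additive model of Müller, Wu and Yao (2013) and McLean et al. (2014) is a standard nonlinear alternative to functional linear regression. Scheipl, Staicu and Greven (2015) and Qi and Luo (2019) studied it for functional responses. With the linear part written separately, the model is
$$Y(t)=\mu(t)+\sum_{k=1}^p\int_0^1\beta_k(s,t)X_k(s)ds+\sum_{k=1}^p\int_0^1F_k(X_k(s),s,t)ds+\varepsilon(t).\tag{1.1}$$
Wang and Ruppert (2015) and Reimherr, Sriperumbudur and Taoufik (2018) obtained optimal prediction rates, expressed through the assumed eigenvalue decay of an operator. Qi and Luo (2019) closed their paper by asking how to test whether the nonlinear terms are needed.

Several tests of functional linearity are available, such as those of McLean, Hooker and Ruppert (2015) and Cuesta-Albertos et al. (2019) for scalar responses, and García-Portugués et al. (2021) for functional responses. Separation rates are known for the nullity of a functional slope (Hilgert, Mas and Verzelen (2013)), for finite-dimensional linear hypotheses (Baraud, Huet and Laurent (2003)), and for kernel specification tests under source conditions (Sang, Lin and Zhu (2026)). To our knowledge, none is known for linearity in (1.1). There are three difficulties. The functions $F_k$ may be unidentifiable. The null model is infinite-dimensional, and the error in fitting it can far exceed the effect to be detected. Finally, the size of the alternative depends on the paths along which $F_k$ is integrated.

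In this paper, we find the minimax separation rate for nondegenerate Gaussian predictors and construct a test that attains it. The rate depends on the smoothness $\alpha$ of the nonlinear function and the roughness index $H$ of the predictor, and changes form at $2\alpha H=1$. It remains polynomial at $\alpha=0$, where the nonlinear function can be any bounded measurable function. The slope needs no smoothness, and not knowing it costs nothing in rate. Our upper bounds also cover non-Gaussian predictors. For example, with two square-integrable derivatives, a squared distance of order $n^{-5/6}$ is detectable for every predictor with bounded moments of all orders.

The gain from roughness rests on the smoothing effect of irregular paths, which is known from the study of local times (Berman (1973); Catellier and Gubinelli (2016)). Our calibration adapts an idea of Lei and Bickel (2021) to an infinite-dimensional null model. The lower bounds use the mixture methods of Ingster and Suslina (2003) and Spokoiny (1996).

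Section 2 treats one functional predictor, and Section 3 treats several. Section 4 discusses the limits of the results. All proofs are in the supplementary materials that follow it.

## 2. Testing Linearity with One Functional Predictor

We regard $Y$, $\mu$, $\varepsilon$ and $F(x,s)=F(x,s,\cdot)$ as elements of $\mathcal Y=L^2[0,1]$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=\mu+\beta X+S_F+\varepsilon,\qquad S_F=\int_0^1F(X(s),s)ds.\tag{2.1}$$
Here $(\beta X)(t)=\int_0^1\beta(s,t)X(s)ds$, and $\|\beta\|$ denotes the $L^2$ norm of the kernel. The process $X$ is jointly measurable. The noise has mean zero and is independent of $X$.

Write $[x]=1+|x|$. We assume throughout that $F$ is measurable and that, for fixed $M>0$ and $\kappa\ge0$,
$$\|F(x,s)\|\le M[x]^\kappa.\tag{2.2}$$
The null hypothesis is $F=0$. We measure nonlinearity by
$$d(F)^2=\inf_{\mu',\beta'}\mathrm E\|S_F-\mu'-\beta'X\|^2,$$
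with no bound on $\mu'$ or $\beta'$. This is the mean squared prediction error that is lost by using the best linear model.

### 2.1. Identifiability of the nonlinear effect

A predictor of finite rank does not identify even the slope (Scheipl and Greven (2016)). One may therefore doubt that $d(F)=0$ says anything about $F$. The first theorem shows that it does.

**Theorem 1.** *Let $X$ be centered Gaussian with continuous covariance, positive variance, and $|\mathrm{Corr}(X(s),X(s'))|<1$ for $s\ne s'$. If (2.2) holds and $d(F)=0$, then for almost every $s$, $F(\cdot,s)$ agrees almost everywhere with a polynomial of degree at most $\kappa$. In particular, if $\kappa<2$, then $d(F)=0$ if and only if $F$ is affine in $x$ almost everywhere.*

The theorem applies to a predictor of rank two, such as $X(s)=G_1+G_2s$ with independent standard normal $G_1,G_2$. The polynomial ambiguity is real. At finite rank, a nonzero bounded $f$ orthogonal to all pairwise products of the eigenfunctions gives $\int_0^1f(s)X(s)^2ds=0$. Diaconis and Shahshahani (1984) found a similar ambiguity for finite sums of ridge functions.

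### 2.2. Approximation of the signal function

Let $W^\alpha$ be the $L^2$ Sobolev space of $\mathcal Y$-valued functions on $\mathbb R^2$, normed through the Fourier transform. For $\alpha\ge0$, the class $\mathcal F(\alpha)$ consists of the functions that satisfy (2.2) and whose restriction to $(l-1,l+1)\times(0,1)$ has an extension of $W^\alpha$ norm at most $M[l]^\kappa$, for every integer $l$. When $\alpha>1/2$, we take $F$ continuous in $x$. No smoothness in $t$ is required. Every bounded measurable $F$ lies in $\mathcal F(0)$ for some $M$.

Fix $\bar\alpha\ge\alpha$ and put $\nu=2\bar\alpha+\kappa+1$. Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_l\chi(x-l)=1$. For $j=(l,\xi,\tau)\in\mathbb Z^3$, define
$$\Phi_j(X)=[l]^\nu\int_0^1\chi(X(s)-l)e^{i\xi X(s)+i\tau s}ds,\qquad a_j=[l]^2[\xi],\qquad r_j=\max(a_j,[\tau]).$$
Given $\alpha$, $H\in(0,1]$ and a resolution $B\ge2$, let
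$$\mathcal J=\{j:r_j^{2\alpha}a_j^{1/H}\le B^{2\alpha+1}\},\qquad \mathcal J_0=\{j\in\mathcal J:r_j\le B\},\qquad N=2|\mathcal J_0|.\tag{2.3}$$
If $H=1$ and $\alpha>1/2$, we take $\mathcal J=\mathbb Z^3$ instead, which leaves $\mathcal J_0$ unchanged.

For a test of level $1/q$, with $q\ge2$ an integer, split the sample into blocks $g=0,\dots,q-1$ of size $m=\lfloor n/q\rfloor$. We choose $B$ so that $N\le m/(4q)$. Let $\boldsymbol\Phi_{gj}\in\mathbb C^m$ hold the values of $\Phi_j$ in block $g$, and put
$$\mathbf K_g=\sum_{j\in\mathcal J}r_j^{-2\alpha}\boldsymbol\Phi_{gj}\boldsymbol\Phi_{gj}^*.$$
This matrix is real, because $\mathcal J$ is symmetric under $(\xi,\tau)\mapsto(-\xi,-\tau)$. Let $\mathcal W_g\subset\mathbb R^m$ be the span of its $N$ leading eigenvectors.

### 2.3. The test

Let $\mathbf Y_g\in\mathcal Y^m$ hold the responses of block $g$. Matrices act on $\mathcal Y^m$ in the usual way, and squared norms are summed over the $m$ entries. Let $\mathbf L_g$ be the $L^2$ Gram matrix of the predictor curves in block $g$.

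Let $\mathbf Q$ be the projection onto the orthogonal complement of the following vectors:

- the constant vector;
- the spaces $\mathcal W_g$, for $g\ge1$;
- the $\lfloor m/(4q)\rfloor$ leading eigenvectors of $\mathbf L_g$, for $g\ge1$.

Then $\mathbf Q$ does not depend on block 0, and $\mathrm{tr}\,\mathbf Q\ge m/2$. Put $\lambda=N^{1/4}$ and $\mathbf R=(\mathbf I+\mathbf Q\mathbf L_0\mathbf Q/\lambda)^{-1/2}\mathbf Q$. The usual ridge identity gives
$$\|\mathbf R\mathbf y\|^2=\min_b\left\{\|\mathbf Q(\mathbf y-b\mathbf X_0)\|^2+\lambda\|b\|^2\right\},\tag{2.4}$$
where $b\mathbf X_0$ is the slope $b$ applied to each curve of block 0. Finally, let $\mathbf P$ be the projection onto $\mathbf R\mathcal W_0$, and set $\mathbf A=\mathbf P\mathbf R$ and $T_g=\|\mathbf A\mathbf Y_g\|^2$. We reject linearity when
$$T_0>\max_{g\ge1}T_g+\sqrt N.\tag{2.5}$$

The matrix $\mathbf A$ nearly removes the linear effect from every block, and retains the nonlinear effect only in block 0. Since the same matrix acts on all blocks, the noise distribution need not be estimated.

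**Theorem 2.** *If $F=0$, then for any distributions of $X$ and $\varepsilon$ with finite second moments, (2.5) rejects with probability at most*
$$\frac1q+\frac{q\,\mathrm E\|\varepsilon\|^2+2\|\beta\|^2(N^{1/4}+4q^2\mathrm E\|X\|^2)}{\sqrt N}.$$

The slope may thus grow with $n$, provided $\|\beta\|=o(N^{1/8})$. Some bound on it is necessary when the predictor distribution is unknown.

**Proposition 1.** *Suppose that any finite number of independent copies of $X$ are almost surely linearly independent. Fix the noise distribution. If a test has level $\eta$ under every linear model with a finitely supported predictor, then it rejects with probability at most $\eta$ under (2.1), for every $F$.*

### 2.4. Asymptotic theory

**Condition 1.** *We have $\|\beta\|\le M$, $\mathrm E\|\varepsilon\|^4\le M$, and $\sup_s\mathrm E|X(s)|^k\le C_k$ for every $k\ge1$.*

**Condition 2.** *For every $k\ge1$, all $s,s'\in[0,1]$ and all real $\xi,\zeta$,*
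$$\left|\mathrm E\,e^{i\xi\{X(s)-X(s')\}+i\zeta X(s')}\right|\le C_k\left(1+|\xi||s-s'|^H+|\zeta|\right)^{-k}.$$

**Condition 3.** *The process $X$ is centered Gaussian and, for constants $0<c\le C$,*
$$c|s-s'|^{2H}\le\mathrm{Var}\{X(s)\mid X(s')\}\le\mathrm E\{X(s)-X(s')\}^2\le C|s-s'|^{2H}.$$

Condition 3 implies Condition 2, because the covariance matrix of $X(s')$ and $\{X(s)-X(s')\}/|s-s'|^H$ then has bounded entries and a determinant bounded away from zero. Condition 2 is preserved when any independent process is added to $X$. The Ornstein–Uhlenbeck process satisfies Condition 3 with $H=1/2$. The predictors simulated by Qi and Luo (2019) satisfy it with $H=1$ and $H=3/4$.

Define $\rho_n=\rho_n(\alpha,H)$ by
$$\rho_n^2=\begin{cases}n^{-(4\alpha+2)/(4\alpha+3+H)},&\text{(a) } 2\alpha H<1\text{ or }H=1,\\ (\sqrt{\log n}/n)^{2/(2+H)},&\text{(b) } 2\alpha H=1\text{ and }H<1,\\ n^{-(2\alpha H+1)/(2\alpha H+1+H)},&\text{(c) } 2\alpha H>1\text{ and }H<1.\end{cases}\tag{2.6}$$

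**Theorem 3.** *Use the test (2.5) with $B=c_0\rho_n^{-2/(2\alpha+1)}$, for a sufficiently small constant $c_0>0$. Under Condition 1, its level is at most $1/q+o(1)$.*

*Suppose also that Condition 2 holds, or that $H=1$ and $\alpha>1/2$. For every $\eta>0$ there is a constant $C$ such that, for all large $n$, the power is at least $1-\eta$ at every $F\in\mathcal F(\alpha)$ with $d(F)\ge C\rho_n$. These statements are uniform over distributions that satisfy the conditions with the same constants.*

**Theorem 4.** *Suppose that Condition 3 holds, that $\mu=\beta=0$, and that $\varepsilon$ is Gaussian with nonzero covariance. Allow tests to depend on the distributions of $X$ and $\varepsilon$. For every $\alpha\ge0$ and $\eta>0$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\rm tests}\left\{P_0(\text{reject})+\sup_{F\in\mathcal F(\alpha),\ d(F)\ge c\rho_n}P_F(\text{accept})\right\}\ge1-\eta.\tag{2.7}$$

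Thus $\rho_n$ is the minimax separation rate for these Gaussian models. The table gives some values of $\rho_n^2$.

| | $H=1$ | $H=3/4$ | $H=1/2$ |
|---|---|---|---|
| $\alpha=0$ | $n^{-1/2}$ | $n^{-8/15}$ | $n^{-4/7}$ |
| $\alpha=2$ | $n^{-5/6}$ | $n^{-16/19}$ | $n^{-6/7}$ |

The first row has no counterpart in ordinary regression with a continuous covariate, where no test is uniformly consistent against all bounded alternatives at a fixed $L^2$ distance. Here the movement of the predictor curve supplies the smoothing.

For $\alpha>1/2$, the squared rate $n^{-(2\alpha+1)/(2\alpha+2)}$ is attained under Condition 1 alone. Gaussian predictors with $H=1$ are therefore least favorable among all predictors with bounded moments.

In practice $\alpha$ and $H$ are unknown. Put $L_n=\sqrt{\log\log n}$ and $\tilde\rho_n=\rho_{n/L_n}$. Take $q=2$, and consider all triples $(\alpha',H',B)$ such that

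- $\alpha'$ is a multiple of $1/\log n$ in $[0,\bar\alpha]$;
- $1/H'-1$ is a multiple of $1/\log n$ in $[0,\log n]$;
- $B$ is a power of two in $[n^{1/(4\bar\alpha+3)},n]$, and $N\le m/8$.

Let $\hat\sigma^2=n^{-1}\sum_i\|Y_i-\bar Y\|^2$. The adaptive test rejects if, for some triple,
$$T_0-T_1>(10\hat\sigma^2+1)L_n\sqrt N.\tag{2.8}$$

**Theorem 5.** *Let $\varepsilon$ be Gaussian.*

*(i) Under Condition 1, the level of (2.8) tends to zero. For every $0\le\alpha\le\bar\alpha$ and $0<H\le1$, the power statement of Theorem 3 holds for (2.8), under the same conditions, with $\tilde\rho_n$ in place of $\rho_n$.*

*(ii) In the setting of Theorem 4, let $0<\alpha_1<\alpha_2$. For some $c>0$, (2.7) holds with $\eta=0$ when the supremum runs over all $\alpha\in[\alpha_1,\alpha_2]$ and $F\in\mathcal F(\alpha)$ with $d(F)\ge c\tilde\rho_n(\alpha,H)$.*

## 3. Testing Linearity with Multiple Functional Predictors

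Consider (1.1) with $p$ fixed. For a nonempty set $\mathcal I\subset\{1,\dots,p\}$, we test whether $F_k=0$ for all $k\in\mathcal I$. The other predictors may act nonlinearly, with $F_k\in\mathcal F(\alpha_0)$ for some $\alpha_0>1/2$. Let $d_{\mathcal I}$ be the $L^2$ distance from the regression function to the linear span of the null regression functions.

Take $\bar\alpha$ at least as large as all the smoothness indices. Let $Z$ consist of $X_1,\dots,X_p$, together with the real and imaginary parts of the sequences $(r_j^{-\alpha_0}\Phi_j(X_k))_{j\in\mathbb Z^3}$ for $k\notin\mathcal I$. We use (2.5) with $\mathbf L_g$ the Gram matrix of $Z$. For each $k\in\mathcal I$, we form a space and its dimension as in Theorem 3, with parameters $(\alpha_k,H_k)$. Their sums over $k\in\mathcal I$ serve as $\mathcal W_g$ and $N$.

**Theorem 6.** *Suppose that Condition 1 holds for each predictor and slope. For each $k\in\mathcal I$, suppose that $F_k\in\mathcal F(\alpha_k)$, and that either $X_k$ satisfies Condition 2 with index $H_k$, or $H_k=1$ and $\alpha_k>1/2$. Put $\rho_n^*=\max_{k\in\mathcal I}\rho_n(\alpha_k,H_k)$.*

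*(i) Under any dependence among the predictors, the conclusions of Theorem 3 hold with $d_{\mathcal I}$ and $\rho_n^*$ in place of $d(F)$ and $\rho_n$.*

*(ii) Suppose that the tested predictors are jointly Gaussian, satisfy Condition 3 with indices $H_k$, and are independent of any untested predictors. For Gaussian noise with nonzero covariance, (2.7) holds with $d_{\mathcal I}$ and $\rho_n^*$.*

The rate does not involve $\alpha_0$, so rough nuisance effects do not slow the test.

Theorem 1 also holds for centered jointly Gaussian predictors when no two distinct values $X_k(s)$ and $X_{k'}(s')$ are perfectly correlated. Its proof is unchanged, with $s$ ranging over $p$ disjoint copies of $[0,1]$. This covers some perfectly collinear predictors, such as a process with covariance $e^{-(s-s')^2}$ together with its derivative.

## 4. Discussion

The rate (2.6) describes how much predictive gain a nonlinear effect must offer before it can be reliably detected. An unknown slope, predictor distribution and noise covariance leave this rate unchanged. With Gaussian noise, unknown smoothness divides the effective sample size by $\sqrt{\log\log n}$.

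Our lower bounds concern Gaussian predictors, and particular non-Gaussian predictors may allow faster rates. We have not treated discretely observed curves or noise that depends on the predictors. The division into blocks loses a constant factor in sample size. We have not optimized the constants or studied the test numerically.

## Supplementary Materials

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $\sigma^2=\mathrm E\|\varepsilon\|^2$. The symbols $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ denote the operator and Hilbert–Schmidt norms.

### S1. Proof of Theorem 1

By taking coordinates in an orthonormal basis of $\mathcal Y$, we may assume that $F$ is real-valued. Let $\mathcal G$ be the closed linear span of the variables $X(s)$. Since $d(F)=0$, the variable $S_F$ is a constant plus an element of $\mathcal G$.

Put $v(s)=\mathrm{Var}\,X(s)$ and $F_\theta(x,s)=\mathrm EF(x+\sqrt\theta X(s),s)$ for $\theta\ge1$. Then $\partial_\theta F_\theta=(v/2)\partial_x^2F_\theta$. All derivatives have polynomial growth in $x$, uniformly in $s$ and locally uniformly in $\theta$. This justifies the differentiations below.

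For $G\in\mathcal G$, let $h_G(s)=\mathrm E\{GX(s)\}$. The Gaussian shift formula gives
$$u(G):=\mathrm E\{S_Fe^{G-\mathrm EG^2/2}\}=\int F_1(h_G(s),s)ds,$$
and $u$ is affine in $G$.

Let $(G_i')$ be an orthonormal basis of $\mathcal G$. Average the last identity at $G+\sqrt{\theta-1}\sum_{i\le k}z_iG_i'$ over independent standard normal coefficients $z_i$. The left side remains $u(G)$. Since $\sum_ih_{G_i'}^2=v$, letting $k\to\infty$ gives
$$\int F_\theta(h_G(s),s)ds=u(G),\qquad\theta\ge1.$$

Differentiate twice in each of $k\ge1$ arbitrary directions $G_1,\dots,G_k$. With $\pi=\prod_{i\le k}(h_{G_i}^2/v)$, the heat equation yields
$$\partial_\theta^k\int F_\theta(h_G(s),s)\pi(s)ds=0.$$
The integral is therefore a polynomial in $\theta$. It is $O(\theta^{\kappa/2})$ by (2.2), so its derivative of order $k_*=\lfloor\kappa/2\rfloor+1$ vanishes. This order does not depend on $\pi$, and the same conclusion holds for $\pi=1$.

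The functions $h_G^2/v$ separate points: for $G=X(s_0)$, this function attains its maximum only at $s_0$. By the Stone–Weierstrass theorem, the products $\pi$ span a dense set of continuous functions. Hence, for each $G$, we have $\partial_x^{2k_*}F_2(h_G(s),s)=0$ for almost every $s$.

Take $G=yX(s_0)$ with $y$ and $s_0$ rational, and use continuity in $x$. It follows that $F_2(\cdot,s)$ is a polynomial for almost every $s$, of degree at most $\kappa$ by (2.2). Gaussian convolution is injective on functions of polynomial growth, and is a bijection on the polynomials of degree at most $\kappa$. Thus $F(\cdot,s)$ is such a polynomial almost everywhere. The converse for affine $F$ is immediate. ∎

### S2. Proofs of Theorem 2 and Proposition 1

Write $\mathbf Y_g=\mathbf m_g+\mathbf E_g$, where $\mathbf E_g$ holds the noise curves, and put $u_g=\|\mathbf A\mathbf m_g\|^2$. Then
$$T_g=\|\mathbf A\mathbf E_g\|^2+D_g,\qquad D_g=u_g+2\langle\mathbf A^\top\mathbf A\mathbf m_g,\mathbf E_g\rangle.$$
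Let $\mathrm E_X$ denote expectation given all predictors. Since $\|\mathbf A\|_{\rm op}\le1$,
$$\mathrm E_X(D_g-u_g)^2\le4\sigma^2u_g,\qquad \mathrm E_X|D_g|\le2u_g+\sigma^2.\tag{S.1}$$

We have $\mathbf A=\mathbf A\mathbf Q$, so the intercept is removed. The $k$th largest eigenvalue of $\mathbf L_g$ is at most $\mathrm{tr}\,\mathbf L_g/k$. This and (2.4) give
$$\|\mathbf A\beta\mathbf X_0\|^2\le\lambda\|\beta\|^2,\qquad\|\mathbf A\beta\mathbf X_g\|^2\le\frac{4q}m\|\beta\|^2\,\mathrm{tr}\,\mathbf L_g\quad(g\ge1).\tag{S.2}$$

If (2.5) holds, then either $\sum_g|D_g|>\sqrt N$, or $\|\mathbf A\mathbf E_0\|$ strictly exceeds all the other $\|\mathbf A\mathbf E_g\|$. Given the predictors, these $q$ norms are independent and identically distributed. The second event thus has probability at most $1/q$. When $F=0$, Markov's inequality with (S.1) and (S.2) bounds the first event as claimed. ∎

For Proposition 1 we use a resampling argument, as in Barber (2020). Draw $k$ independent copies of $X$. They are linearly independent, so some slope interpolates the regression function at all of them. Sampling uniformly from these curves and adding noise defines a null model, under which the test rejects with probability at most $\eta$.

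Now average over the $k$ curves. Given that no index is sampled twice, the data have the distribution specified by (2.1). That event has probability at least $1-n^2/k$. Let $k\to\infty$. ∎

### S3. Approximation of the signal

**Lemma 1.** *Assume Conditions 1 and 2. Let $\pi$ be counting measure on $\mathbb Z$ or Lebesgue measure on $\mathbb R$. Let $f(x,s)=\int c(\xi,s)e^{i\xi x}\pi(d\xi)$, where $c$ is square-integrable with values in a complex Hilbert space. For every $k\ge1$,*
$$\mathrm E\left\|\int_0^1\chi(X(s)-l)f(X(s),s)ds\right\|^2\le C_k'[l]^{-k}\int_0^1\!\!\int[\xi]^{-1/H}\|c(\xi,s)\|^2\pi(d\xi)ds.$$

*Proof.* Condition 2 with $\xi=0$ shows that the variables $X(s)$ have uniformly bounded densities. By approximation in $L^2$, we may therefore assume that $c$ has bounded support. Put
$$\Gamma=\left|\mathrm E\left\{\chi(X(s)-l)\chi(X(s')-l)e^{i\xi X(s)-i\xi'X(s')}\right\}\right|.$$
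Write both factors $\chi$ as Fourier integrals. The transform of $\chi$ decreases rapidly, so Condition 2 gives
$$\Gamma\le C(1+|\xi||s-s'|^H+|\xi-\xi'|)^{-2k}.$$
Condition 1 gives $\Gamma\le C[l]^{-2k}$. Take the geometric mean of these bounds, increasing $k$ if needed so that $(k-1)H>1$. Then
$$\int_0^1\!\!\int\Gamma\,\pi(d\xi')ds'\le C[l]^{-k}\int_0^1(1+|\xi|u^H)^{1-k}du\le C[l]^{-k}[\xi]^{-1/H}.$$
To finish, expand the squared norm. Use $2\|c\|\|c'\|\le\|c\|^2+\|c'\|^2$ and the symmetry of $\Gamma$ in $(\xi,s)$ and $(\xi',s')$. ∎

Let $\mathbf S_g\in\mathcal Y^m$ hold the signals $S_F$ of block $g$. Let $\Delta_g$ be the squared norm of its projection onto the orthogonal complement of $\mathcal W_g$.

**Lemma 2.** *Under the conditions for power in Theorem 3, $\mathrm E\Delta_g\le CmB^{-2\alpha-1}$ uniformly over $\mathcal F(\alpha)$. Moreover, $N\ge cB^{1+H}$. In cases (a), (b) and (c) of (2.6), respectively, $N$ is at most*
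$$CB^{1+H},\qquad CB^{1+H}\log B,\qquad CB^{2H(2\alpha+1)/(2\alpha H+1)}.$$

*Proof.* We first count. For $a\ge1$, the number of pairs $(l,\xi)$ with $[l]^2[\xi]\le a$ is of order $a$. All $j$ with $a_j\le B^H$ and $[\tau]\le B$ belong to $\mathcal J_0$, and their number is of order $B^{1+H}$.

The remaining members of $\mathcal J_0$ satisfy
$$B^H<a_j\le\bar a:=B^{H(2\alpha+1)/(2\alpha H+1)}.$$
This range is empty if $\alpha=0$ or $H=1$. Otherwise, a dyadic range $a_j\asymp a$ contributes at most $CaB(B^H/a)^{1/(2\alpha H)}$ indices. These contributions start at order $B^{1+H}$. They decrease geometrically in case (a), are constant in case (b), and increase geometrically to order $\bar a^2$ in case (c). This proves the bounds on $N$.

Next, multiply each local extension of $F$ by a smooth cutoff and expand it in a $2\pi$-periodic Fourier series. Its coefficients satisfy
$$\sum_{\xi,\tau}\max([\xi],[\tau])^{2\alpha}\|c^0_{l\xi\tau}\|^2\le C[l]^{2\kappa}.$$
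With $c_j=[l]^{-\nu}c_j^0$, the partition of unity gives
$$S_F=\sum_jc_j\Phi_j(X),\qquad\sum_jr_j^{2\alpha}\|c_j\|^2\le C.\tag{S.3}$$
Under Condition 2, the expansion holds in mean square, because the marginal densities are bounded. If $\alpha>1/2$, it holds without Condition 2. In that case the Fourier coefficients in $x$ have summable $L^2(ds)$ norms, so the series in $x$ converges uniformly for almost every $s$.

Parseval's identity in $s$ gives
$$\sum_\tau|\Phi_{l\xi\tau}(X)|^2=2\pi[l]^{2\nu}\int_0^1\chi^2(X(s)-l)ds.\tag{S.4}$$
By Condition 1, the expectation of (S.4) is bounded uniformly in $(l,\xi)$.

Let $\mathbf K_g'$ be the part of $\mathbf K_g$ indexed by $\mathcal J\setminus\mathcal J_0$. Under (2.3), these indices have $r_j>B$ and hence $a_j\le B^H$. Thus
$$\mathrm E\,\mathrm{tr}\,\mathbf K_g'\le CmB^{H-2\alpha}.$$
The same bound holds when $\mathcal J=\mathbb Z^3$, since then $\sum_{l,\xi}\max(a_j,B)^{-2\alpha}\le CB^{1-2\alpha}$.

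The rank of $\mathbf K_g-\mathbf K_g'$ is at most $N/2$. The $(N+1)$th eigenvalue of $\mathbf K_g$ is therefore at most $2\,\mathrm{tr}\,\mathbf K_g'/N$, whose mean is at most $CmB^{-2\alpha-1}$. By (S.3), a constant times this eigenvalue bounds the squared norm of the part of $\sum_{j\in\mathcal J}c_j\boldsymbol\Phi_{gj}$ orthogonal to $\mathcal W_g$.

It remains to treat $j\notin\mathcal J$, when such indices exist. Apply the Cauchy–Schwarz inequality in $l$ and Lemma 1 with $k$ large. This gives
$$\mathrm E\Big\|\sum_{j\notin\mathcal J}c_j\Phi_j(X)\Big\|^2\le C\sum_{j\notin\mathcal J}a_j^{-1/H}\|c_j\|^2\le CB^{-2\alpha-1}.\qquad∎$$

### S4. Proof of Theorem 3

The next lemma shows that removing the linear part leaves a fixed fraction of the nonlinear signal. It places no condition on the covariance of $X$. Write $d=d(F)$, let $S_i$ be the signal of the $i$th curve in block 0, and put
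$$w^2=\mathrm E\max_{i\le m}\left(\|X_i-\mathrm EX\|^2+\|S_i-\mathrm ES_F\|^2\right).$$

**Lemma 3.** *If $w^2\le\lambda$ and $d>0$, then for every $\eta>0$,*
$$P\left(\|\mathbf R\mathbf S_0\|<\eta\sqrt m\,d/20\right)\le\eta+16w/(\sqrt m\,d).$$

*Proof.* Let $e$ be the residual of $S_F$ after projection onto the mean square closure of the linear models. Then
$$\mathrm Ee=0,\qquad\mathrm E(e\otimes X)=0,\qquad\mathrm E\langle e,S_F\rangle=\mathrm E\|e\|^2=d^2.$$
Condition on the other blocks, which fixes $\mathbf Q$. Put
$$\Xi_1=\sum_{i,j}Q_{ij}\langle e_i,S_j\rangle,\qquad\Xi_2=\sum_{i,j}Q_{ij}\,e_i\otimes X_j.$$
Since $\mathbf Q$ annihilates constants, we may center $S_j$ and $X_j$ in these sums. Thus $\mathrm E\Xi_1=d^2\,\mathrm{tr}\,\mathbf Q\ge md^2/2$ and $\mathrm E\Xi_2=0$.

Off-diagonal terms belonging to different unordered pairs are orthogonal. As $\|\mathbf Q\|_{\rm HS}^2\le m$, each off-diagonal sum has second moment at most $2md^2w^2$.

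For the diagonal sums we use the symmetrization inequality for independent Hilbert-valued variables,
$$\mathrm E\Big\|\sum_i(V_i-\mathrm EV_i)\Big\|\le2\,\mathrm E\Big(\sum_i\|V_i\|^2\Big)^{1/2}.$$
Bound the centered $S_i$ and $X_i$ by their largest norm, and apply the Cauchy–Schwarz inequality. The right side is then at most $2\sqrt m\,dw$. Hence $\mathrm E\|\Xi_k-\mathrm E\Xi_k\|\le4\sqrt m\,dw$ for $k=1,2$.

Let $b$ attain the minimum in (2.4) for $\mathbf y=\mathbf S_0$, and put $\mathbf e=(e_i)$. Then
$$\Xi_1=\langle\mathbf e,\mathbf Q(\mathbf S_0-b\mathbf X_0)\rangle+\langle\Xi_2,b\rangle\le\left(\|\mathbf e\|+\|\Xi_2\|_{\rm HS}/\sqrt\lambda\right)\|\mathbf R\mathbf S_0\|.$$
The factor in parentheses has mean at most $5\sqrt m\,d$, so it exceeds $5\sqrt m\,d/\eta$ with probability at most $\eta$. Also, $\Xi_1<md^2/4$ with probability at most $16w/(\sqrt m\,d)$. ∎

**Lemma 4.** *Assume Condition 1 and $w^2\le\lambda$. For every $\eta>0$ there is $C$ such that, for all $z\ge1$, the inequality $md^2\ge C(\mathrm E\Delta_0+z\sqrt N)$ implies*
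$$P\left(T_0>\max_{g\ge1}T_g+z\sqrt N\right)\ge1-\eta.$$

*Proof.* Put $\delta=\mathrm E\Delta_0+\sqrt N$. For $g\ge1$, the matrix $\mathbf A$ annihilates $\mathcal W_g$, so (S.2) gives $\mathrm Eu_g\le C\delta$. For block 0, we have $\|(\mathbf I-\mathbf P)\mathbf R\mathbf S_0\|^2\le\Delta_0$, and therefore
$$\sqrt{u_0}\ge\|\mathbf R\mathbf S_0\|-\sqrt{\Delta_0}-\sqrt\lambda\,\|\beta\|.$$

Given the predictors, the variables $\|\mathbf A\mathbf E_g\|^2$ have a common mean. Their variance is at most $2\|\mathbf A^\top\mathbf A\|_{\rm HS}^2\,\mathrm E\|\varepsilon\|^4\le2NM$. By (S.1), for a large constant $C_1$, the bounds $|D_g-u_g|\le u_g/2+C_1$ hold for all $g$ with probability at least $1-\eta/4$.

Now apply Markov's inequality to $\Delta_0$, to the $u_g$ with $g\ge1$, and to the noise terms. Apply Lemma 3 with $\eta/4$, noting that $w^2/(md^2)\le1/C$. With probability at least $1-\eta$, we obtain
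$$T_0-\max_{g\ge1}T_g\ge c_2md^2-C_2\delta,$$
where $c_2$ and $C_2$ depend on $\eta$ but not on $d$. Choose $C$ large enough. ∎

For $B$ as in Theorem 3, Lemma 2 and (2.6) give $\mathrm E\Delta_0\le Cn\rho_n^2$ and $n^c\le N\le Cn^2\rho_n^4$ for large $n$. The upper bound on $N$ is $o(n)$ unless $(\alpha,H)=(0,1)$. In that case $N\le CB^2\le Cc_0^2n$. So $N\le m/(4q)$ when $c_0$ is small.

By Condition 1 and (2.2), $\|X\|$ and $\|S_F\|$ have bounded moments of all orders. Thus $w^2=O(n^{1/k})$ for every $k$, and $w^2\le\lambda$ for large $n$. Theorem 2 gives the level, and Lemma 4 with $z=1$ gives the power. ∎

### S5. Proof of Theorem 4

Write $\rho=\rho_n$ and $D=n^2\rho^4$, which tends to infinity. A *scale* is a pair $(U,V)$ of powers of two. We use the following scales.

- In case (a), one scale with $V\asymp\rho^{-2/(2\alpha+1)}$ and $U\asymp V^H$.
- In case (b), all scales with $V^H\le U\le V$ and a fixed product $UV\asymp\rho^{-2H}$.
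- In case (c), one scale with $U=V\asymp\rho^{-2H/(2\alpha H+1)}$.

Let $J$ be the number of scales, so that $J\asymp\log n$ in case (b). Every scale satisfies
$$U\le CV,\quad V\le CU^{1/H},\quad V^{-2\alpha}U^{-1/H}\asymp\rho^2,\quad JUV\asymp D,\quad nV^{-4\alpha-2}\le C.\tag{S.5}$$
The first four relations follow by substitution. In case (a), the last quantity is of order $n\rho^4\le1$. In the other cases, $V^{-4\alpha}\le C\rho^2$ and $V^2\ge cD/J$, so it is at most $CJ/\sqrt D$.

Fix an integer $k_0\ge1/H$ and a nonzero smooth function $\varphi\ge0$ supported in $(0,1)$. Put $\psi=\varphi^{(k_0)}$. At each scale, define
$$f_{y,b}(x,s)=\psi(Ux-y)\varphi(Vs-b),\qquad b=0,\dots,V-1,$$
and let $S_{y,b}$ be its signal. We will take $y\in y_0+\mathbb Z$, with a shift $y_0$ for each scale. The functions of one scale then have disjoint supports.

*Step 1: an upper bound.* Fix $s$, and let $f_U$ be a finite linear combination of the functions at one scale. Let $\|\cdot\|_{(a)}$ denote the Sobolev norm of order $a$ in $x$. Since $\psi=\varphi^{(k_0)}$, we have $\|f_U\|_{(-k_0)}\le CU^{-k_0}\|f_U\|_{(0)}$. Hölder's inequality gives the same bound with $1/H$ in place of $k_0$. For $U\le U'$, therefore,
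$$|\langle f_U,f_{U'}\rangle_{(-1/(2H))}|\le\|f_U\|_{(0)}\|f_{U'}\|_{(-1/H)}\le C\left(\frac U{U'}\right)^{1/(2H)}\frac{\|f_U\|_{(0)}\|f_{U'}\|_{(0)}}{(UU')^{1/(2H)}}.$$
Sum over the dyadic values of $U$ and $U'$, and integrate in $s$. Apply Lemma 1 with Lebesgue measure, summed over $l$. For any finite set of coefficients $z_{y,b}$, across all scales, we get
$$\mathrm E\Big(\sum z_{y,b}S_{y,b}\Big)^2\le C\sum z_{y,b}^2\frac{U^{-1/H}}{UV}.\tag{S.6}$$
For a single function and any real $y$, retaining the decay in $l$ gives
$$\mathrm ES_{y,b}^2\le C[y/U]^{-2}\,\frac{U^{-1/H}}{UV}.\tag{S.7}$$

*Step 2: a lower bound on average.* Put $v=\mathrm E\{X(s)-X(s')\}^2$. By Plancherel's identity,
$$\int\mathrm E\{\psi(UX(s)-y)\psi(UX(s')-y)\}dy=\frac1{2\pi}\int|\hat\psi(\xi)|^2e^{-\xi^2U^2v/2}d\xi.$$
This is nonnegative, and it is at least $c$ when $|s-s'|\le U^{-1/H}$. As $\varphi\ge0$ and $V\le CU^{1/H}$, it follows that
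$$\sum_b\int\mathrm ES_{y,b}^2\,dy\ge cU^{-1/H}.$$

By (S.7), half of this bound remains when $y$ is restricted to $[-KU,KU)$, for a large fixed integer $K$. Averaging over $y_0\in[0,1)$, we can choose the shift so that
$$\sum_{y,b}\mathrm ES_{y,b}^2\ge cU^{-1/H}.\tag{S.8}$$
Here and below, $y$ runs over the $2KU$ points of $y_0+\mathbb Z$ in that interval.

By Gaussian integration by parts, the projection of $S_{y,b}$ onto the closed span of $1$ and the variables $X(s)$ is
$$\int_0^1\left\{\mathrm Ef_{y,b}(X(s),s)+X(s)\,\mathrm E\,\partial_xf_{y,b}(X(s),s)\right\}ds.$$
The marginal densities have uniformly bounded derivatives of each order. Integration by parts in $x$ shows that both expectations are $O(U^{-k_0-1})$. The squared norms of the projections thus sum to $O(U^{-2k_0})=o(U^{-1/H})$. So (S.8) also holds for the residuals of the $S_{y,b}$.

*Step 3: the prior.* Let $\phi$ be a unit eigenfunction of the noise covariance, with eigenvalue $\sigma_0^2>0$. For independent random signs $\omega$ and a small constant $\delta>0$, put
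$$F_\omega=\phi\,\frac{\delta}{\sqrt J}\sum_{\rm scales}V^{-\alpha}\sum_{y,b}\omega_{y,b}f_{y,b}.$$

Each inner sum is uniformly bounded. Its $W^a$ norm is at most $CV^a$ for integers $a\ge0$, and hence for all $a\ge0$ by interpolation. In case (b), the $W^\alpha$ inner product of the sums at $V\le V'$ is at most the product of their $W^{2\alpha}$ and $W^0$ norms. After weighting, this is at most $C(V/V')^\alpha$, which is summable because $\alpha>0$ there. In all cases, the supremum and $W^\alpha$ norms of $F_\omega$ are at most $C\delta$. Thus $F_\omega\in\mathcal F(\alpha)$ for small $\delta$.

Let $\mathbf s(X)$ be the vector with entries $\delta J^{-1/2}V^{-\alpha}S_{y,b}$, so that $S_{F_\omega}=\phi\,\omega^\top\mathbf s$. Its dimension is of order $D$. Let $\mathbf G=\mathrm E\,\mathbf s\mathbf s^\top$, and let $\mathbf G^\perp\preceq\mathbf G$ be the corresponding matrix for the residuals. By (S.5), (S.6) and Step 2,
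$$\|\mathbf G\|_{\rm op}\le C\delta^2\rho^2/D,\qquad\|\mathbf G\|_{\rm HS}^2\le C\delta^4\rho^4/D,\qquad\mathrm{tr}\,\mathbf G^\perp\ge c\delta^2\rho^2.\tag{S.9}$$

Now $d(F_\omega)^2\ge\omega^\top\mathbf G^\perp\omega$. This form has mean $\mathrm{tr}\,\mathbf G^\perp$ and variance at most $2\|\mathbf G\|_{\rm HS}^2$. Hence $d(F_\omega)\ge c\delta\rho$ with prior probability $1-O(1/D)$.

*Step 4: the likelihood ratio.* Disjointness of supports gives $\sum_y|S_{y,b}|\le C/V$ for each $b$. It follows that $|\mathbf s|^2\le C\delta^2\max V^{-2\alpha-1}$. For $\mathbf M=\sum_{i\le n}\mathbf s(X_i)\mathbf s(X_i)^\top$, we thus have
$$\mathrm E\|\mathbf M-n\mathbf G\|_{\rm HS}^2\le C\delta^4\max nV^{-4\alpha-2}.\tag{S.10}$$
With (S.5) and (S.9), this yields $\mathrm E\|\mathbf M\|_{\rm HS}^2\le C\delta^4$.

Given the predictors, the second moment under $P_0$ of the likelihood ratio of the mixture is $\mathrm E\exp(\omega^\top\mathbf M\omega'/\sigma_0^2)$, where $\omega'$ is an independent copy of $\omega$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector by a standard Gaussian vector can only increase such an expectation. For any matrix $\mathbf B$ with $\|\mathbf B\|_{\rm op}^2\le1/2$, therefore,
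$$\mathrm E\,e^{\omega^\top\mathbf B\omega'}\le\det(\mathbf I-\mathbf B\mathbf B^\top)^{-1/2}\le e^{\|\mathbf B\|_{\rm HS}^2}.\tag{S.11}$$

With probability at least $1-C\delta^2$, we have $\|\mathbf M\|_{\rm HS}\le\delta\sigma_0^2$. On that event, the conditional $\chi^2$ divergence is at most $e^{\delta^2}-1$. The total variation distance between the mixture and $P_0$ is thus at most $C\delta$. By Step 3, the sum of errors in (2.7) is at least $1-C\delta-o(1)$ at separation $c\delta\rho$. Take $\delta$ small. ∎

### S6. Proof of Theorem 5

(i) There are $O(\log^4n)$ triples, and each has $N\ge n^c$ for large $n$. Condition 1 gives $\hat\sigma^2=\mathrm E\|Y-\mathrm EY\|^2+o_P(1)$ uniformly, and this expectation lies between $\sigma^2$ and a constant.

Given the predictors, $\|\mathbf A\mathbf E_g\|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weight vector $a$ satisfies $|a|_2\le\sigma^2\sqrt N$ and $|a|_\infty\le\sigma^2$. By Lemma 1 of Laurent and Massart (2000), such a sum deviates from its mean by more than $2|a|_2\sqrt x+2|a|_\infty x$ with probability at most $2e^{-x}$.

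Take $x=5L_n^2$. With probability tending to one, all triples satisfy
$$\|\mathbf A\mathbf E_0\|^2-\|\mathbf A\mathbf E_1\|^2\le10\sigma^2L_n\sqrt N.$$
Under the null, (S.1) and (S.2) give $\mathrm E(|D_0|+|D_1|)/\sqrt N\le CN^{-1/4}$. The sum of these bounds over the triples tends to zero. Hence so does the level.

For the power, take the closest grid values with $\alpha'\le\alpha$ and $1/H'\le1/H$, and take $B\asymp\tilde\rho_n^{-2/(2\alpha+1)}$. The bounds (S.3) and Lemma 1 remain true for $(\alpha',H')$ with the same constants. For large $n$, the choice $\mathcal J=\mathbb Z^3$ applies to $(\alpha',H')$ exactly when it applies to $(\alpha,H)$. The proof of Lemma 2 therefore gives
$$\mathrm E\Delta_0\le CmB^{-2\alpha'-1}\le Cn\tilde\rho_n^2.$$

As $B\le n$, we also have $\mathcal J_0(\alpha',H',B)\subset\mathcal J_0(\alpha,H,e^3B)$. Hence $L_n\sqrt N\le Cn\tilde\rho_n^2$ and $N=o(n)$. Since $\tilde\rho_n^2\le C(n/L_n)^{-1/2}$, the value $B$ exceeds $n^{1/(4\bar\alpha+3)}$ for large $n$. So this triple is among those tested. Apply Lemma 4 with $z=CL_n$.

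(ii) Shrink the interval so that it avoids $1/(2H)$, and take $I=\lfloor\sqrt{\log n}\rfloor$ equally spaced values of $\alpha$ in it. For each, construct the prior of Section S5 with $n/L_n$ in place of $n$. All constants are uniform in $\alpha$. Denote the resulting quantities by $\mathbf s_k$ and $D_k$, ordered so that $D_k$ increases. By (2.6), $D_{k+1}/D_k\ge e^{c\sqrt{\log n}}$.

Put $\mathbf M_{kl}=\sum_i\mathbf s_k(X_i)\mathbf s_l(X_i)^\top$. Because $\alpha$ is bounded away from zero, the argument for (S.5) gives $nV^{-4\alpha-2}\le n^{-c}$. As in (S.10), it follows that
$$\max_{k,l}\|\mathbf M_{kl}-\mathrm E\mathbf M_{kl}\|_{\rm HS}=o_P(1).$$

By (S.9) and the Cauchy–Schwarz inequality, $\|\mathrm E\mathbf M_{kl}\|_{\rm op}\le C\delta^2L_n(D_kD_l)^{-1/4}$, which tends to zero. For $k\le l$, the rank of this matrix is at most $CD_k$. Thus
$$\|\mathrm E\mathbf M_{kl}\|_{\rm HS}^2\le C\delta^4L_n^2(D_k/D_l)^{1/2}.$$

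Mix the $I$ priors with equal weights. By (S.11), the conditional second moment of the likelihood ratio is at most
$$I^{-1}\exp\{C\delta^4L_n^2+o_P(1)\}+\exp\{o_P(1)\}.$$
This tends to one if $C\delta^4<1/2$. The mixture therefore approaches $P_0$ in total variation. By Step 3 of Section S5, its prior puts mass tending to one on the stated alternatives. ∎

### S7. Proof of Theorem 6

(i) By (S.4) and $\alpha_0>1/2$,
$$\sum_jr_j^{-2\alpha_0}|\Phi_j(X_k)|^2\le C\int_0^1[X_k(s)]^{2\nu}ds.$$
So $Z$ takes values in a Hilbert space and has bounded moments of all orders. By (S.3), each null regression function has the form $\mu+bZ$ with $\|b\|_{\rm HS}\le C$.

Conversely, the real and imaginary parts of each $\Phi_j$ are signals of smooth functions with bounded support in $x$. Hence $d_{\mathcal I}$ is the distance to the set of all functions $\mu'+b'Z$.

The proofs of Theorem 2 and Lemmas 3 and 4 use the regressor only as an element of a Hilbert space. They apply with $Z$ as the regressor and $\sum_{k\in\mathcal I}S_{F_k}$ as the signal. Lemma 2 involves one predictor at a time. Summing its bounds gives $\mathrm E\Delta_0+\sqrt N\le Cn(\rho_n^*)^2$, and the proof of Theorem 3 applies.

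(ii) Use the prior of Section S5 for a predictor $X_k$ that attains $\rho_n^*$, and set all other effects to zero. The residuals in Step 2 have mean zero. By Gaussian integration by parts, they are orthogonal to every linear functional of the tested predictors. By independence, they are orthogonal to every square-integrable function of the untested ones. Thus $d_{\mathcal I}^2\ge\omega^\top\mathbf G^\perp\omega$, and the rest of the proof is unchanged. ∎
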